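# A sharp threshold for k-anonymity against neighborhood attacks in random networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A network is k-anonymous against neighborhood attacks if the neighborhood of every vertex is isomorphic to those of $k-1$ other vertices. We determine when this can be achieved, with high probability, by changing a vanishing fraction of the edges of the random graph $G(n,p)$, where $np/\log n\to\infty$ and $p\le 1/2$. The threshold is $np^2=1$, for every $k\ge2$. If $\limsup np^2<1$, adding a vanishing fraction of edges makes all $n$ neighborhoods isomorphic. When deletions are also allowed, this extends to the critical point. If $\liminf np^2>1$, almost every neighborhood stays unique after any such change. For neighborhoods of any fixed radius $r$, with additions and deletions allowed, the threshold is $(np)^{2r}=n$. For $r\ge2$, the impossibility result assumes that the adversary also knows the degrees of the vertices in the neighborhood, or that anonymization raises the maximum degree by a factor of at most $n^{o(1)}$.

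**Keywords** Privacy · Random graph · k-Anonymity · l-Diversity · Sharp threshold

## 1 Introduction

Removing names from a social network does not hide its members, since a person can be recognized from the pattern of friendships among her friends. Zhou and Pei [18] called this a *neighborhood attack*. They proposed adding edges until every neighborhood is isomorphic to at least $k-1$ others. Their greedy method adds few edges in experiments, but it is only guaranteed to stop, possibly at the complete graph. When can a network be anonymized while almost all of it is left unchanged?

### 1.1 Motivation example

Suppose that three of Alice's friends form a path and know none of her other friends, while Carl has no such group. We can give him one by joining him to three distant strangers and linking them in a path. This has side effects: the middle stranger also acquires a path, and each of the other two acquires a linked pair of friends. Linked pairs can in turn be handed out by adding triangles, and lone friends by adding single edges.

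Thus a repair either creates the desired piece or creates smaller ones. This suggests that anonymization is cheap while neighborhoods consist of small pieces. A neighborhood in $G(n,p)$ is itself a random graph of mean degree about $np^2$, and it acquires a giant component at $np^2=1$. We show that cheap anonymization ends exactly there.

### 1.2 Challenges

The first issue is that the isomorphisms must be exact. Every repair affects other vertices, so all piece counts must be balanced simultaneously, including those of rare pieces.

The second issue is that global symmetry is too expensive. Creating an automorphism without fixed points costs a constant fraction of the edges at every density we consider (Sect. 6.1).

The third issue is that a lower bound must cover every anonymizer. For radius $r\ge2$, the ball around a vertex is almost a tree near the threshold, and the anonymizer can add far more edges to it than it has non-tree edges.

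### 1.3 Contributions and organization

For $G(n,p)$ with $np/\log n\to\infty$ and $p\le1/2$, we prove an all-or-nothing law. Up to $np^2=1$, changing a vanishing fraction of the edges hides every vertex among all $n$ vertices, and strictly below that point additions suffice. Beyond it, no such change hides a positive fraction of the vertices even in pairs. We also locate the threshold for every fixed radius, under the degree conditions of Theorem 3.

Section 2 states the results and Sect. 3 reviews earlier work. Sections 4 and 5 give the constructions, Sect. 6 proves the lower bound, and Sect. 7 concludes.

## 2 Problem definition

### 2.1 Preliminaries

Fix an integer $r\ge1$. Throughout, $G\sim G(n,p)$ has vertex set $V$, and
$$d=np,\qquad d/\log n\to\infty,\qquad p\le 1/2,\qquad \lambda=d^{2r}/n .$$
Thus $G$ has about $nd/2$ edges, and $\lambda=np^2$ when $r=1$. We write *whp* for probability $1-o(1)$ and *wop* (with overwhelming probability) for probability $1-n^{-\omega(1)}$. For a graph $F$, the numbers of vertices and edges are $v(F)$ and $e(F)$, and $N_F(u)$ is the set of neighbors of $u$. The *cycle rank* of $F$ is the number of edges outside a spanning forest.

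**Lemma 1** (Random graph facts) *Fix $j$ and $q$.*

1. *Wop all degrees are $(1+o(1))d$.*
2. *Wop any two vertices are joined by at most $(\log n+d^j/n)^{O(1)}$ paths of length at most $j$.*
3. *If $\lambda=O(1)$, then whp every set $Q$ of at most $q$ vertices has $(e^{-\lambda|Q|}+o(1))n$ vertices at distance more than $2r$ from it.*

*Proof* Part 1 is the Chernoff bound.

For part 2, let $x=\lceil\log^2n+10d^j/n\rceil$ and $2\le i\le j$. Two given vertices are joined by $x$ internally disjoint paths of length $i$ with probability at most $(d^i/n)^x/x!\le(e/10)^x$. Every path of length $i$ between them meets the interior of a maximal disjoint family. Hence the largest number $M_i$ of such paths satisfies $M_i\le ix\sum_{0<h<i}M_hM_{i-h}$, and we use induction.

For part 3, run breadth-first search from $Q$. Since $d^{2r-1}=o(n)$, wop layer $i$ has $(1+o(1))|Q|d^i$ vertices for each $i\le2r-1$. Each remaining vertex independently has no neighbor in layer $2r-1$ with probability $e^{-\lambda|Q|}+o(1)$. Apply the Chernoff bound and a union bound. □

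### 2.2 k-Anonymity in random networks

In a graph $F$, the *ball* $B_r(v)$ is the subgraph induced by the vertices within distance $r$ of $v$, rooted at $v$. Two vertices are *equivalent* if their balls are isomorphic as rooted graphs. They are *strongly equivalent* if some such isomorphism also preserves degrees in $F$. This models an adversary who also knows the degrees of the outermost vertices.

A graph is *k-anonymous* if every equivalence class has at least $k$ vertices. For $r=1$ this is the definition of [18] for unlabeled networks. The *cost* of a graph $G'$ on $V$ is $|E(G)\triangle E(G')|$.

**Theorem 1** (Complete anonymity) *If $\limsup\lambda\le1$, then whp one can add and delete $o(d)$ edges at each vertex of $G$ so that the resulting graph is regular and all its vertices are strongly equivalent.*

**Theorem 2** (Additions suffice) *If $r=1$ and $\limsup\lambda<1$, then the conclusion of Theorem 1 holds with no deletions.*

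**Theorem 3** (Robust uniqueness) *Suppose $\liminf\lambda>1$, and fix sequences $\xi\to0$ and $K=n^{o(1)}$. Whp every graph $G'$ of cost at most $\xi nd$ has the following properties.*

1. *All but $o(n)$ vertices are strongly equivalent to no other vertex.*
2. *If $r=1$, or if $G'$ has maximum degree at most $Kd$, then all but $o(n)$ vertices are equivalent to no other vertex.*

Applying Theorem 3 along subsequences gives the following.

**Corollary 1** (Threshold) *Let $r=1$ and $2\le k=k(n)\le n$. Then $G$ whp has a k-anonymization of cost $o(nd)$ if and only if $\limsup np^2\le1$.*

### 2.3 l-Diversity in random networks

Suppose each vertex carries a sensitive value unknown to the adversary. A graph is *l-diverse* if no value occupies more than a $1/l$ fraction of any equivalence class [18]. This is feasible only if no value occurs more than $n/l$ times.

The graphs of Theorems 1 and 2 have a single class, so they are l-diverse for every feasible assignment of values. Conversely, l-diversity with $l\ge2$ implies 2-anonymity. Hence Corollary 1 also holds for l-diversity, for every $l\ge2$ and every feasible assignment.

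## 3 Related work

Zhou and Pei [18] introduced the model and the decomposition of a neighborhood into components. They left deletions and larger radii untreated. Liu and Terzi [12] studied the weaker requirement of equal degrees, and Zou et al. [19] the stronger one of k-automorphism. Romanini et al. [16] mapped neighborhood uniqueness in random models numerically and raised the question of how far a network is from having no unique neighborhood. De Jong et al. [4] compared heuristics for full, partial and budgeted anonymization. These works do not determine when neighborhood anonymity can be had at negligible cost.

Rigorous results on the *unmodified* random graph appear in [8, 10, 13, 17]. For example, all 2-balls are distinct already at polylogarithmic degree [10, 13]. By Theorem 1, this uniqueness can be removed at negligible cost up to degree $n^{1/4}$. Kim et al. [11] showed that global asymmetry, in contrast, is robust. Benjamini and Ellis [1] studied random graphs conditioned to have one prescribed ball everywhere.

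The scales $p=n^{-1/2}$ and $p=n^{-3/4}$ also govern reconstruction from 1-balls [9] and 2-balls [3], up to logarithmic factors. That problem compares the balls of two graphs, whereas ours compares different balls of one adversarially edited graph. Short cycles drive both, and for $r=2$ the graph $X$ of Lemma 9 is essentially the 5-cycle link of [3].

We use the absorbing method of Rödl, Ruciński and Szemerédi [15], the deletion method of Rödl and Ruciński [14], and universal trees in the manner of Gol'dberg and Livshits [7].

## 4 A k-anonymity method

In this section $\limsup\lambda\le1$. We cut balls into pieces, show that the piece counts are nearly equal, and then make them exactly equal.

### 4.1 Neighborhood decomposition

A cycle is *short* if its length is at most $2r+1$. A *lobe at $v$* is a subgraph that contains $v$, is a single edge or 2-connected, and has all its vertices within distance $r$ of $v$ in its own metric. A *petal at $v$* is a maximal lobe at $v$, rooted at $v$.

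The petals at $v$ are the blocks of $B_r(v)$ that contain $v$. In particular they are induced subgraphs, and they partition the edges at $v$. For $r=1$ they are the neighborhood components of [18], each joined to $v$.

**Lemma 2** (Growth) *A lobe $P$ at $v$ can be built from any of its edges $e$ at $v$ by successively adding short cycles. Each cycle shares an edge with the graph built so far and contributes a new edge, and each intermediate graph is a lobe at $v$.*

*Proof* Take a breadth-first tree of $P$ from $v$. Its fundamental cycles are short. Starting from $e$, add unused fundamental cycles that share an edge with the current graph $H$, for as long as possible. The graph $H$ is an edge or 2-connected, and it contains the tree path from $v$ to each of its vertices. So it is a lobe.

At the end, the unused fundamental cycles are edge-disjoint from $H$. A cycle through $e$ is a sum of fundamental cycles modulo 2. Its part in $H$ is therefore a nonempty even subgraph, hence the whole cycle. Every other edge of $P$ lies on a cycle through $e$, so $H=P$. □

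**Lemma 3** (Petals determine balls) *If all vertices of $F$ have the same multiset of petals, then $F$ is regular and all its vertices are strongly equivalent.*

*Proof* Regularity is immediate. Call the petals for radius $i$ the $i$-petals. If an induced subgraph $H$ contains $B_i(w)$, then every lobe of radius $i$ at $w$ lies in one block of $H$. So the $i$-petals at $w$ are those found within the blocks of $H$ that contain $w$. Taking $H=B_r(w)$ shows that, for $i\le r$, the multiset of $i$-petals does not depend on $w$.

Now take $H=B_r(v)$ and build it outward along its tree of blocks, starting with the petals at $v$. Let $w$ have depth $j\ge1$ and parent block $P$. The other blocks at $w$ are lobes of radius $r-j$ at $w$. They are therefore the $(r-j)$-petals at $w$, with those inside $P$ removed. This multiset is determined by $(P,w)$ and $j$. By induction on depth, the ball is the same for all $v$. □

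To *plant* a graph $W$ is to add a copy of it on vertices that are pairwise at distance more than $2r$. Planting creates no short cycle outside the copy, because such a cycle would contain an old path of length at most $2r$ between two of its vertices.

**Lemma 4** (Additivity) *Suppose $F$ is an edge-disjoint union of graphs, and every short cycle lies in one of them. Then the petals at $v$ in $F$ are the petals at $v$ in these graphs, taken together.*

*Proof* By Lemma 2, every lobe lies in one of the graphs. □

### 4.2 Counting petals

**Lemma 5** (Petal sizes) *Given that $va$ is an edge, the petal at $v$ containing it has more than $s$ vertices with probability at most $\varepsilon_s+o(1)$, where $\varepsilon_s\to0$ as $s\to\infty$. If $\limsup\lambda<1$, the probability is $O(e^{-cs})+n^{-\omega(1)}$ for a constant $c>0$, uniformly in $s$.*

*Proof* Expose a breadth-first tree from $v$ to depth $r$. Wop each vertex has at most $(1+o(1))d$ children. A *branch* is the subtree rooted at a neighbor of $v$. Starting with the branch of $a$, expose the non-tree edges of the ball with an end in the current branch, and continue with the branches they reach.

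Each branch yields stochastically at most $\mathrm{Bin}((1+o(1))d^{2r-1},p)$ edges, and this variable has mean $\lambda+o(1)$. So the total number $Z$ of edges found is dominated by the size of a branching process with that offspring law. By Lemma 2 the petal has at most $2+2rZ$ vertices. The first claim follows because a Poisson(1) process dies out. The second is the Chernoff bound for a subcritical process. □

For an edge $e$, let $G_t(e)$ be the union of $e$ and all chains of at most $t$ short cycles in which the first cycle contains $e$ and consecutive cycles share an edge. A property of an ordered edge $(v,a)$ has *range $t$* if it is determined by the isomorphism type of $(G_t(va),v,a)$.

**Lemma 6** (Concentration) *Let $d\ge n^{1/(7r)}$ and $t\le\sqrt{\log n}$. Let $Z_v$ count the neighbors $a$ for which $(v,a)$ has a given property of range $t$. Then wop $|Z_v-\mathbb EZ_v|\le d^{2/3}$ for all $v$, uniformly in the property.*

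*Proof* We use the following consequence of [2, Theorem 2]. Let $Z$ be a function of independent variables, let $Z^{(e)}$ be its value after resampling variable $e$, and let $Y=\sum_e\mathbb E'(Z-Z^{(e)})^2$, where $\mathbb E'$ averages over the resampling. Then $\|Z-\mathbb EZ\|_q\le C\sqrt q\,\|\sqrt Y\|_q$ for $q\ge2$, with $C$ absolute.

Assume Lemma 1(1,2), and consider a pair $e$. Every edge of $G+e$ lies on $(\log n)^{O(1)}$ short cycles, so $(G+e)_t(e)$ has $n^{o(1)}$ edges. Flipping $e$ affects only the edges $va$ in this graph. It therefore changes $Z_v$ by at most $n^{o(1)}$.

The union $R$ of the graphs $G_t(va)$ has at most $dn^{o(1)}$ edges. If flipping $e$ changes $Z_v$, then either $e\in R$, or $e$ is a non-edge that contains $v$ or lies with an edge of $R$ on a short cycle of $G+e$. There are at most $n+e(R)\,O(d^{2r-1})\le n^{1+o(1)}$ such non-edges, and resampling flips each with probability $p$.

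Hence $Y\le dn^{o(1)}$ wop, and $Y\le n^4$ always. So $\|Z_v-\mathbb EZ_v\|_q\le d^{1/2}n^{o(1)}$ for every fixed $q$. Apply Markov's inequality. □

By symmetry, $\mathbb EZ_v$ does not depend on $v$.

### 4.3 Planting with prescribed roles

Assume from now on that $G$ satisfies Lemma 1. A graph $F$ is *close* if it arises from $G$ by deleting any edges and adding $o(d)$ edges at each vertex. Two vertices are *far* if their distance in $G\cup F$ exceeds $2r$, where $F$ is the current graph.

From any vertex, only $o(d^{2r})=o(n)$ vertices are reached by a path of length at most $2r$ that uses an added edge. So, with $\theta=e^{-\lambda}$,
$$\text{every bounded set } Q\text{ has }(\theta^{|Q|}+o(1))n\text{ vertices far from all its members.}\tag{1}$$

**Lemma 7** (Exact planting) *Let $F$ be close, and let $W$ be a fixed graph whose vertices, called roles, are indexed by $\mathbb Z_c$. Let $1\le T=o(d)$, and let the demands $f_i:V\to\{T,\dots,2T\}$, $i\in\mathbb Z_c$, have equal sums. Then one can successively plant copies of $W$ so that each $v$ plays role $i$ exactly $f_i(v)$ times.*

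*Proof* For each $i$, list the vertices with $v$ repeated $f_i(v)$ times consecutively, and deal the list cyclically into $T$ rounds. In each round all demands are 1 or 2, with equal sums. So we may assume $T=1$, and also $c\ge2$. Fix a constant $0<\kappa\le\theta^{c^2}/4$.

*Reserving.* We choose $\lfloor\kappa n/c^2\rfloor$ disjoint arrays of vertices, with cells $(i,j)$ for $i\in\mathbb Z_c$ and $1\le j<c$. Fill each cell uniformly from the unused vertices far from the earlier cells of its array. When an array is full, plant a temporary clique on it.

Fix $z\in V^c$. By (1), each choice is far from all entries of $z$ with conditional probability at least $\kappa$. By the Chernoff bound and a union bound, we can choose the arrays so that every $z$ has $\Omega(n)$ arrays at distance more than $2r$ from it in $G$. The arrays are disjoint, so $\Omega(n)$ of them stay far from $z$ while the graph stays close.

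Give cell $(i,j)$ the role $i+j$, and subtract these roles from the demands. The sums remain equal. Each column contains every role, and row $i$ contains every role except $i$.

*Greedy planting.* Plant copies on pairwise far vertices, within the remaining demands, for as long as possible. We claim that only $o(n)$ demand remains. Otherwise each role $i$ has a set $X_i$ of $\Omega(n)$ vertices with remaining demand. By (1) for $|Q|\le2$ and Chebyshev's inequality, for any set $X$, all but $o(n)$ vertices are far from $\theta|X|+o(n)$ members of $X$. So some vertex of $X_0$ is far from $\Omega(n)$ members of every other $X_i$. Restricting to those members and repeating gives another copy, a contradiction.

*Absorbing.* Group the remaining demand into $o(n)$ tuples $z=(z_i)$, where $z_i$ needs role $i$. For each tuple, take an unused array far from it, remove its clique, and plant $W$ on row $i$ together with $z_i$, for each $i$. In every array left over, remove the clique and plant $W$ on each column.

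These plantings are legal. No step has created a short cycle that leaves the planted graph, so an array is pairwise far again once its clique is removed. A row stays far from the other rows and from $z$ until it is used, and the columns behave likewise. All demands are now met. □

### 4.4 Anonymizing a network

A *shape* is an unrooted graph that is a lobe at some of its vertices, called its *centers*. For a shape $W$, let $I(W)$ be one plus the largest difference between the numbers of petals isomorphic to $(W,w)$ at two vertices of $F$, over all centers $w$.

**Lemma 8** (Equalization) *Let $F$ be close. Let $\mathcal W$ be a family of shapes that contains the shapes of all petals of $F$ and of all petals of its own members. Suppose $\sum_{W\in\mathcal W}e(W)I(W)=o(d)$, and that either*

1. *the shapes have bounded size, or*
2. *$r=1$ and the shapes are 4-degenerate.*

*Then one can add $o(d)$ edges at each vertex so that all vertices have the same multiset of petals.*

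*Proof* Process the shapes in decreasing order of their number of vertices. By Lemma 4, planting $W$ gives each center a petal of shape $W$ and gives the other vertices of the copy smaller petals. So shapes already processed stay equalized.

*Demands.* Let $I^*=I^*(W)$ be the value of $I(W)$ when $W$ is reached, and let $M$ be the current number of induced copies of $W$. For an automorphism orbit $O$ of centers, let $y_O(v)$ count the induced copies in which $v$ lies in $O$. Then $\sum_vy_O(v)=|O|M$.

Each such copy either is a petal at $v$ or lies in a unique larger petal at $v$. Larger petals are already equalized. Hence $y_O(v)$ differs from the number of petals of type $(W,O)$ at $v$ by a constant independent of $v$. In particular, $y_O(v)$ is within $I^*-1$ of its mean.

Choose an integer $b$ with $3I^*\le b-M/n<3I^*+1$, and require $v$ to play roles in $O$ exactly $b|O|-y_O(v)$ times. This equalizes $W$. Deal these requirements cyclically among the roles in $O$. Every central role then has total demand $bn-M$, and all individual demands lie in $[2I^*,4I^*]$.

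*Planting.* In case 1, give each non-central role the demands of some central role and apply Lemma 7.

In case 2, the centers are the vertices adjacent to all others, so they form a clique of size at most five. Plant these cliques by Lemma 7, and extend each to a copy of $W$ one vertex at a time. By degeneracy, we can arrange that each vertex has at most nine earlier neighbors, including the centers. By (1), $\Omega(n)$ vertices are far from these neighbors. Choose one that has been used least often in this role. Every copy stays induced and every new triangle lies inside a copy, so Lemma 4 applies.

*Cost.* In both cases each vertex plays each role at most $CI^*(W)$ times, for a constant $C$. Its degree thus grows by $O(e(W)I^*(W))$. Let $\nu(W,W')$ count the petals of shape $W'$ at non-central vertices of $W$. Then
$$I^*(W')\le I(W')+C\sum_W\nu(W,W')I^*(W).\tag{2}$$
In case 1 this is a triangular system of bounded size, so $\sum e(W)I^*(W)=O(\sum e(W)I(W))$.

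In case 2, a non-central vertex $w$ has one petal, its closed neighborhood. The centers of this petal include $w$ and all centers of $W$. Thus the number of centers strictly increases, and the recursion (2) has depth at most five. A 4-degenerate graph has at most $3e(W)/2$ triangles, so $\sum_{W'}\nu(W,W')e(W')\le7e(W)$. The same bound follows.

By induction the graph stays close throughout, and each vertex gains $o(d)$ edges. □

*Proof of Theorem 1* Suppose first that $d<n^{1/(7r)}$. A ball with two cycles contains a subgraph with $h\le4r+1$ vertices and $h+1$ edges. The expected number of these is $O(d^{4r+2}/n)=o(1)$. So whp each vertex has $(1+o(1))d$ single-edge petals and at most one other petal, a short cycle. Lemmas 8 and 3 apply with $F=G$, and nothing is deleted.

Now let $d\ge n^{1/(7r)}$ and fix $s$. Call an edge *heavy* if it lies in a petal with more than $s$ vertices at one of its ends. By Lemma 2, $G_{s^2}(va)$ determines whether the petal at $v$ containing $va$ has more than $s$ vertices, and determines that petal if it does not. By Lemmas 5 and 6, whp each vertex meets at most $(2\varepsilon_s+o(1))d$ heavy edges.

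Delete the heavy edges to obtain $F$. Each petal of $F$ at $v$ lies in a petal of $G$ at $v$ with at most $s$ vertices. Its type is a property of range $2s^2$ of any of its edges at $v$. By Lemma 6, $I(W)=O(d^{2/3})$ for every shape with at most $s$ vertices. Apply Lemmas 8 and 3, and let $s\to\infty$ sufficiently slowly. □

## 5 An edge-addition method

Without deletions, we cannot destroy the rare large petals, and they may have too many types to copy to every vertex. We instead enlarge them until few types remain.

*Proof of Theorem 2* We may assume $d\ge n^{1/7}$, since the sparser case used no deletions. Let $L_v$ be the graph induced on the neighbors of $v$. Put $D=\lceil\log^2n\rceil$ and $s=\lceil(\log\log n)^3\rceil$, and define heavy edges as before. A component of $L_v$ is *large* if its petal has more than $s$ vertices, and *small* otherwise.

By Lemma 5, whp all components have at most $D$ vertices. After exposing a breadth-first tree of such a component, five further edges appear in it with probability at most $(D^2p)^5=o(n^{-2})$. So whp all components have cycle rank at most four. By Lemmas 5 and 6, whp each vertex meets at most $h=O(de^{-cs}+d^{2/3})$ heavy edges. We write $\Lambda$ for quantities of size $\exp(O((\log\log n)^2))$, so that $h\Lambda=o(d)$.

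*Universal components.* Let $T_1$ be a single vertex, and let $T_j$ be a root with subtrees $T_{\lfloor(j-1)/i\rfloor}$ for $1\le i<j$. By induction, $T_j$ contains every rooted tree with at most $j$ vertices, with the same root. Also $v(T_j)\le v(T_{j-1})+j\,v(T_{\lfloor j/2\rfloor})$. This gives $v(T_j)\le j^2v(T_{\lfloor j/2\rfloor})$ and $v(T_D)\le\Lambda$.

For a large component $C$, let $C_0$ be its 2-core, or one of its vertices if $C$ is a tree. Form $\Gamma(C_0)$ by rooting a copy of $T_D$ at each vertex of $C_0$ and then adding leaves to raise every degree to $2D$. The component $C$ embeds in $\Gamma(C_0)$, fixing $C_0$ and using only vertices of degree $2D$. The cores are subdivisions of boundedly many multigraphs. So there are $D^{O(1)}$ graphs $\Gamma(C_0)$, each of size at most $\Lambda$.

*Ears.* To put an *ear* on an edge $xy$, choose a vertex $w$ far from $x$ and $y$ that has been used least often for this purpose, and join it to both. Then $L_x$ gains a leaf at $y$, $L_y$ gains a leaf at $x$, and $L_w$ gains the single-edge component $xy$. No other neighborhood changes.

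First, put ears on each heavy edge until it lies in exactly $2D$ triangles. Every large component $C$ of $L_v$ has now become the subgraph of $\Gamma(C_0)$ formed by $C$ and its neighbors.

Second, grow each of these components to $\Gamma(C_0)$. Whenever a leaf $x$ corresponds to a vertex of degree $2D$, put $2D-1$ ears on the new edge $vx$. In $L_x$ this changes only the component created when $x$ was the tip of an ear. That component ends as an edge with $2D-1$ leaves attached to neither, one or both of its ends.

We use at most $nh\Lambda$ ears. By (1), each vertex is a tip $O(h\Lambda)$ times, so the resulting graph $F$ is close.

*Equalization.* The neighborhood components of $F$ are of three kinds.

- Small components with added leaves. Each is determined by the original component with its heavy edges to $v$ marked, a property of range $2s^2$. There are $n^{o(1)}$ such types, of size $O(sD)$. By Lemma 6, their counts vary between vertices by at most $2d^{2/3}$.
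- The $D^{O(1)}$ graphs $\Gamma(C_0)$, each occurring at most $h$ times at a vertex.
- The three types created at tips, each occurring $O(h\Lambda)$ times at a vertex.

All have cycle rank at most four. They are therefore 3-degenerate, and their petals are 4-degenerate. Closing this family under taking petals requires at most five generations, as in Lemma 8, and adds $n^{o(1)}$ shapes. Therefore
$$\sum_We(W)I(W)\le n^{o(1)}d^{2/3}+h\Lambda=o(d).$$
Lemmas 8 and 3 complete the proof. □

## 6 The limit of anonymization

We now prove Theorem 3, assuming $K\ge2$ without loss of generality. Suppose it fails. Then, for some $\sigma>0$ and along a subsequence, with probability at least $\sigma$ there is a graph $G'$ of cost at most $\xi nd$ with $\sigma n$ disjoint pairs $(u,v)$, each with an isomorphism $\pi:B_r(u)\to B_r(v)$. Moreover, these isomorphisms preserve degrees, or $r=1$, or $G'$ has maximum degree at most $Kd$.

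Pass to a further subsequence on which $\log d/\log n\to\alpha\in[1/(2r),1]$ and $\lambda\to\lambda_0\in(1,\infty]$.

### 6.1 Dense networks

Let $\alpha>1/2$. Whp all codegrees are $(1+o(1))dp$, so each edited pair lies in $O(dp)$ neighborhoods of $G$. Hence some pair $(u,v)$ has $o(d)$ edits at $u$ and $v$, and $o(d^2p)$ edits inside $N_G(u)$ and $N_G(v)$.

Since $p\le1/2$, there is a set $A\subseteq N_G(u)\setminus N_G(v)$ of size $\lceil d/3\rceil$ with $\pi(A)\subseteq N_G(v)$. The disjoint graphs $G[A]$ and $G[\pi(A)]$ disagree under $\pi$ on $o(d^2p)$ pairs. For fixed $A$ and $\pi|_A$, disagreements are independent and have probability at least $p$. So this event has probability $e^{-\Omega(d^2p)}$. There are only $n^{O(d)}$ choices and $dp\gg\log n$, a contradiction.

The same argument proves the claim in Sect. 1.2. A permutation without fixed points moves some set of at least $n/3$ vertices off itself, and $n^{O(n)}e^{-\Omega(nd)}=o(1)$.

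### 6.2 Identifying patterns

Let $\alpha\le1/2$, and put $\delta=\max(\xi,1/\log n)^{1/4}$. We choose a rooted tree $P$ with $t$ non-root leaves. The root and these leaves are its *terminals*.

- **Case A:** $\lambda_0<\infty$. Let $P$ be a path of length $2r-1$, rooted at one end.
- **Case B:** $\lambda_0=\infty$, and either $\alpha=1/(2r)$ or $1/\alpha$ is not an integer. Put $j=\lceil1/\alpha\rceil-1\le2r-1$, so that $d^j\le n^{1-\Omega(1)}$ and $d^{j+1}/n\to\infty$. Let $P$ consist of $t\ge2$ paths of length $j$ from the root, where the constant $t$ satisfies $n(d^j/n)^t\le1/n$.
- **Case C:** $1/\alpha=j+1$ is an integer at most $2r-1$. Let $P$ have two paths of length $j$ from the root, ending at $z_1$ and $z_2$. From each $z_i$ hang two further paths, of lengths $1$ and $j$.

Form $P^+$ by joining a new vertex, the *apex*, to all terminals. Every vertex of $P^+$ lies on a short cycle through the apex, and hence within distance $r$ of it. An *embedding* is an injective homomorphism. With $\mu=d^{e(P)}p^t$, the expected number of embeddings of $P^+$ in $G$ is $(1+o(1))nd\mu$.

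**Lemma 9** (Patterns) *Whp the following hold.*

1. *Any $O(\xi nd)$ edges are used by only $o(nd\mu)$ embeddings of $P^+$.*
2. *In Cases B and C, embeddings of $P$ with prescribed images of the leaves have at most $n^{-\gamma}/p$ root images, for a constant $\gamma>0$.*
3. *All but $o(n)$ vertices $u$ are typical, in the following sense.*
   - *(T1) At most $d\mu/\sqrt\delta$ embeddings have apex $u$, and any $O(\delta d)$ other vertices are used by only $o(d\mu)$ of them.*
   - *(T2) In Cases B and C, for all but $o(d)$ neighbors $b$, there are $(1+o(1))\mu$ embeddings with apex $u$ and root $b$. Only $o(\mu^2)$ ordered pairs of them share a third vertex.*
   - *(T3) In Case A, there is a graph $X$ on $N_G(u)$ whose edges are represented by paths of length $2r-1$ in $G-u$, with disjoint interiors outside $N_G(u)$. It has cycle rank $\Omega(d)$, its squared degrees sum to $O(d)$, and any family of vertex-disjoint cycles in it has size $o(d)$.*

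*Proof* *Overlaps.* For $J\subseteq P^+$ put $\Phi(J)=n^{v(J)}p^{e(J)}$. We claim that $\Phi(J)=\Omega(nd)$ if $v(J)\ge2$, and that $\Phi(J)\gg nd$ in Cases B and C if $v(J)\ge3$.

The function $\Phi$ is multiplicative over components, and $\Phi/n$ is multiplicative over the blocks of a connected graph. An edge has $\Phi/n=d$, so it suffices to check 2-connected $J$. The graph $P^+$ consists of pieces glued along the apex–root edge.

- In Case A there is one piece, a cycle with $\Phi/(nd)=\lambda$.
- In Case B the pieces are cycles with $\Phi/(nd)=d^{j+1}/n$.
- In Case C each piece consists of three paths of lengths $2,j+1,j+1$ with common ends. The piece and each of its cycles have $\Phi/(nd)\ge d^{1-o(1)}$.

A 2-connected $J$ not contained in one piece contains both the apex and the root. Adding the edge between them cannot increase $\Phi$, and then $\Phi/(nd)$ is multiplicative over the pieces. This proves the claim.

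The expected number of pairs of embeddings that overlap in $J$ is $O((nd\mu)^2/\Phi(J))$. So in expectation $O(nd\mu^2)$ pairs share at least two vertices. By Markov's inequality, whp at most $nd\mu^2/\delta$ pairs share an edge. Likewise, all but $o(n)$ vertices are the apex of at most $d\mu/\sqrt\delta$ embeddings, and of at most $d\mu^2/\sqrt\delta$ pairs that share another vertex. The Cauchy–Schwarz inequality gives part 1 and (T1).

In Cases B and C, only $o(nd\mu^2)$ pairs share three vertices in expectation. So the number of embeddings on a given apex–root edge has mean $(1+o(1))\mu$ and variance $o(\mu^2)$. The Chebyshev and Markov inequalities give (T2).

*Part 2, Case C.* Here $d^{j+1}=n^{1+o(1)}$. Each $z_i$ lies on a path of length $j+1$ between two prescribed leaves, so it has at most $n^{o(1)}$ images by Lemma 1(2). The root is the midpoint of a path of length $2j$ from $z_1$ to $z_2$. Choosing the first $j-1$ steps freely shows that there are at most $d^{j-1}n^{o(1)}=n^{o(1)}/(dp)$ such paths.

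*Part 2, Case B.* We show that the number of root images is bounded. Take one embedding $\varphi$ for each root image, viewed as the set of pairs $(x,\varphi(x))$. By the sunflower lemma [5], any sufficiently large family of sets of bounded size has a large subfamily whose pairwise intersections all coincide. In such a subfamily, each embedding meets boundedly many others outside their common part. So sufficiently many root images yield $v(P)+1$ embeddings that agree on a set $Y$ and have disjoint images elsewhere. The set $Y$ contains the leaves but not the root.

Cut each path from the root at its first vertex in $Y$. Given the image of $Y$, the expected number of copies of the truncated tree is at most $n(d^j/n)^t\le1/n$. The expected number of such configurations is thus $O(n^{v(P)}n^{-v(P)-1})=o(1)$.

*(T3).* Expose a breadth-first tree from $u$ to depth $r$. Wop it can be pruned so that each vertex above depth $r$ has exactly $d'=(1-o(1))d$ children. Join two children of $u$ if an edge of $G$ joins depth-$r$ vertices of their branches. The result is distributed as $G(d',(\lambda_0+o(1))/d')$.

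Since $\lambda_0>1$, whp its giant component has linear cycle rank [6]. By Chebyshev's inequality, its squared degrees sum to $O(d)$. It has $d^{o(1)}$ cycles of length at most $\sqrt{\log d}$ in expectation, hence whp only $o(d)$ disjoint cycles.

For $r\ge2$, two representing paths share an interior vertex only if they share a vertex of depth two. The expected number of such pairs is $O(d^2(d^{2r-2}p)^2)=O(1)$, and we discard their edges. So (T3) holds for a given $u$ with probability $1-o(1)$, and Markov's inequality finishes the proof. □

### 6.3 Matching one pair

Let $U\subseteq V$, and write $A_u=N_G(u)\setminus U$ for $u\in U$. Given $G-U$, these are independent *p-random* sets, each containing every vertex of $V\setminus U$ independently with probability $p$.

Let $\mathcal L$ be a list of injections $V(P)\to V$, and let $\pi$ be a partial injection on $V$. An embedding $\varphi$ of $P^+$ with apex $u$ *survives* if $\varphi(P)$ avoids $U$ and $\pi\circ\varphi|_P\in\mathcal L$. The next lemma says that a short list is very unlikely to describe the patterns at $u$.

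**Lemma 10** (Short lists) *Suppose $G-U$ obeys the upper bounds of Lemma 1(1,2) and Lemma 9(2), and $|\mathcal L|\le d\mu n^{o(1)}$. There is a family $\mathcal E$ of sets, depending only on $G-U$ and $\mathcal L$, with two properties.*

1. *A p-random set lies in $\mathcal E$ with probability $n^{-\Omega(d)}$.*
2. *If $u\in U$ is typical and, for some $\pi$, all but $o(d\mu)$ embeddings with apex $u$ survive, then $A_u\in\mathcal E$.*

*Proof* *Case A.* Here $\mu=\lambda$ is bounded. Delete from $X$ the $o(d)$ edges whose paths do not survive, and keep only the components that contain cycles. There are $o(d)$ of them, and their cycle rank is still $\Omega(d)$.

Order each component so that every vertex but the first has an earlier neighbor. The cycle rank is at most the sum of the degrees of the vertices with two or more earlier neighbors. By Cauchy–Schwarz there are $\Omega(d)$ such vertices. Keep exactly two backward edges at each of them.

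The map $\pi$ takes this graph to a graph $J$ with at most $4d$ edges, each the terminal pair of a member of $\mathcal L$. There are at most $\sum_{i\le4d}\binom{|\mathcal L|}{i}\le n^{o(d)}$ candidates for $J$. For each candidate that admits an order of the above kind, fix one. Let $\mathcal E$ consist of the sets that contain the branch vertices of a subdivision of such a candidate in $G-U$, with all paths of length $2r-1$. Then $A_u\in\mathcal E$.

To bound the probability, place the vertices of $J$ in order and multiply each number of choices by $p$.

- The first vertex of a component contributes at most $np=d$.
- A vertex with one earlier neighbor contributes $O(d^{2r-1}p)=O(1)$.
- A vertex with two earlier neighbors is the midpoint of a path of length $4r-2$ with given ends. By Lemma 1(2), it contributes at most $d^{2r-2}n^{o(1)}p=n^{o(1)}/d$.

The total is at most $n^{o(d)}(n^{o(1)}/d)^{\Omega(d)}=n^{-\Omega(d)}$.

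*Cases B and C.* By (T2), all but $o(d)$ neighbors of $u$ are the root of at least $\mu/2$ surviving embeddings, with $o(\mu^2)$ overlapping pairs. Select each terminal of a surviving embedding independently with a small constant probability $\eta$. By Chebyshev's inequality, some outcome is a set $S$ of at most $2\eta d$ vertices with the following property. There are $h=\lceil d/2\rceil$ vertices of $A_u$, each the root of at least $\eta^t\mu/4$ surviving embeddings whose leaves lie in $S$.

For a partial injection $g$, call $(b,\psi)\in V\times\mathcal L$ *consistent* if some embedding of $P$ in $G-U$ has root $b$ and agrees with $g\circ\psi$ on the leaves. There are at most $|\mathcal L|n^{-\gamma}/p$ consistent pairs.

Let $\mathcal E$ consist of the sets $A$ such that, for some $g$ defined on at most $2\eta d$ vertices, at least $h!(\eta^t\mu/4)^h$ sequences of $h$ consistent pairs have distinct first entries in $A$. Taking $g=(\pi|_S)^{-1}$ shows that $A_u\in\mathcal E$.

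For fixed $g$ and p-random $A$, the expected number of these sequences is at most $(|\mathcal L|n^{-\gamma})^h$. By Markov's inequality and a union bound over $g$, the probability of $\mathcal E$ is at most
$$n^{5\eta d}\left(\frac{4e|\mathcal L|n^{-\gamma}}{h\eta^t\mu}\right)^h\le n^{5\eta d-(\gamma-o(1))d/2}.$$
Take $\eta=\gamma/20$. □

### 6.4 Matching many pairs

*Proof of Theorem 3* It remains to treat $\alpha\le1/2$. Assume that $G$ satisfies Lemmas 1 and 9, and that $G'$ and the $\sigma n$ pairs exist.

*Removing damaged patterns.* A *hub* is a vertex of degree more than $Kd$ in $G'$. There are $O(\xi n)$ hubs, so $O(\xi nd)$ edges of $G$ are deleted or meet a hub. After discarding $o(n)$ pairs, each pair $(u,v)$ satisfies the following.

- The vertex $u$ is typical.
- Only $o(d\mu)$ embeddings with apex $u$ use a deleted edge or a hub.
- At most $\delta d$ neighbors of $v$ in $G'$ are hubs or lie outside $N_G(v)$.

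By (T1), all but $o(d\mu)$ embeddings $\varphi$ with apex $u$ lie in $G'$, avoid hubs, and have their terminals mapped by $\pi$ to non-hubs in $N_G(v)$. For these embeddings, all of $\pi\varphi(P)$ avoids hubs. Indeed, either $\pi$ preserves degrees, or there are no hubs, or $r=1$ and every vertex of $P$ is a terminal.

*Selecting pairs.* Select each pair independently with probability $\delta$, and let $U$ be the set of vertices in selected pairs. Consider a selected pair $(u,v)$. By (T1), only $o(d\mu)$ embeddings with apex $u$ use $v$ or $\pi^{-1}(u)$. For any other embedding retained above, $\varphi(P)\cup\pi\varphi(P)$ meets $U$ with probability $O(\delta)$. The expected further loss is therefore $O(\sqrt\delta\,d\mu)$. By Markov's inequality, for some $U$ at least $\delta\sigma n/2$ selected pairs lose only $o(d\mu)$ embeddings in total. Call these pairs *good*.

*Fixing the choices.* There are $n^{O(\xi nd+n)}$ choices for the set of edited pairs, the set $U$ and the list of good pairs. Fix them, and condition on a graph $G-U$ that obeys the upper bounds needed in Lemma 10. These bounds are inherited from $G$. Now $G'-U$ is determined, while the sets $A_x$, $x\in U$, are independent and p-random.

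Let $\mathcal F$ be the set of embeddings of $P$ in $G'-U$ that use only vertices of degree at most $Kd$ there. Since $P$ is a tree, $|\mathcal F|\le n(Kd)^{e(P)}$. Put
$$q=\lceil\delta d\rceil,\qquad M=n^\delta K^{e(P)}d\mu .$$
Call $A_v$ *crowded* if, after the removal of any set of at most $(t+1)q$ vertices, it still contains all terminals of more than $M$ members of $\mathcal F$.

A crowded set supports at least $M^q$ sequences of $q$ members with disjoint terminal sets. The expected number of such sequences is at most $(|\mathcal F|p^{t+1})^q\le(Mn^{-\delta})^q$. So $A_v$ is crowded with probability at most $n^{-\delta^2d}$.

If $A_v$ is not crowded, choose a witnessing removal by a fixed rule. Let $\mathcal L$ list the members of $\mathcal F$ whose terminals lie in what remains of $A_v$. Then $|\mathcal L|\le d\mu n^{o(1)}$, and $\mathcal L$ is independent of $A_u$. For a good pair, (T1) shows that the removal loses only $o(d\mu)$ further embeddings. So all but $o(d\mu)$ embeddings survive, and $A_u\in\mathcal E$ by Lemma 10.

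Thus every good pair has $A_v$ crowded or $A_u\in\mathcal E$. For the fixed list, these events are independent across pairs, and each has probability at most $2n^{-\delta^2d}$. Summing over all choices gives
$$n^{O(\xi nd+n)}\,n^{-\Omega(\delta^3nd)}=o(1),$$
because $\xi=o(\delta^3)$ and $\delta^3d\to\infty$. This contradicts the assumed probability $\sigma$. □

## 7 Discussion and conclusions

For $G(n,p)$ with $np/\log n\to\infty$ and $p\le1/2$, protection against 1-neighborhood attacks has negligible cost exactly until neighborhoods acquire a giant component. The threshold is the same for $k=2$ and $k=n$, and forbidding deletions does not move it. For larger radii, under the degree conditions of Theorem 3, the same role is played by the graph that joins two neighbors of a vertex when they lie on a short cycle through it.

Two cases remain open. For $r\ge2$, we have not excluded that an anonymizer can pass the threshold by creating vertices of very high degree, when the adversary does not know the outermost degrees. We have also not shown that additions alone suffice at $np^2=1$, or throughout the subcritical range for $r\ge2$.

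The results are asymptotic, and the guarantee covers only an adversary limited to the stated radius. Real networks also have far more clustering than $G(n,p)$. It would be useful to know whether the connectivity of neighborhoods predicts the cost of anonymization in clustered models as well.
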